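# FINITE-SAMPLE SEPARATION OF MEAN AND SCALE VARIABLES IN HIGH-DIMENSIONAL REGRESSION WITH A KNOWN COVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

In a heteroscedastic regression, a covariate may act on the mean, on the scale or on both. Penalized methods tell these roles apart under sparsity and signal strength conditions, and offer no error control when the conditions fail. We assume instead that the covariate distribution is known, and propose COpy-Projected E-values (COPE) for selecting the scale variables. COPE controls the false discovery rate for every sample size, dimension, linear mean and error distribution. Under boundedness, nondegeneracy and fourth moment conditions, it finds all linear scale coefficients above a constant multiple of $\sqrt{(\log p)/n}$, with no sparsity assumption. Given consistent pilot estimates and a smooth error density, it comes arbitrarily close to the information bound for valid tests. For independent covariates and sparse coefficients, this gives the sharp selection threshold. A companion procedure controls false discoveries among the mean variables, and in the overlap of the two sets, when the errors are symmetric. We also show that the assumptions on the covariate distribution and, for the mean, on the errors cannot simply be dropped.

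*MSC2020 subject classifications.* 62J07, 62J15, 62G10.

*Key words and phrases.* E-values, false discovery rate, heteroscedasticity, high dimensions, model-X.

## 1. Introduction

Covariates in high-dimensional data often change the spread of a response as well as its level. Sparse quantile regression [Wang, Wu and Li (2012)] can reveal such effects. Gu and Zou (2016) observed that comparing the variables selected at different quantile or expectile levels leaves a basic question open: does a variable that enters the mean also enter the scale? They studied the model

$$
y=\gamma_0+\mathbf x^{\mathrm T}\boldsymbol\gamma+\sigma(\mathbf x)\varepsilon,\qquad \sigma(\mathbf x)=\omega_0+\mathbf x^{\mathrm T}\boldsymbol\omega>0, \tag{1.1}
$$

where $\varepsilon$ has mean zero and is independent of $\mathbf x\in\mathbb R^p$. Their coupled asymmetric least squares estimator, COSALES, recovers $A_1=\operatorname{supp}(\boldsymbol\gamma)$ and $A_2=\operatorname{supp}(\boldsymbol\omega)$ even if the two sets overlap.

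Under a restricted eigenvalue condition and sub-Gaussian errors, that guarantee requires every nonzero coefficient to be of order at least $\{(|A_1|+|A_2|)(\log p)/n\}^{1/2}$. Other penalized methods were proposed by Daye, Chen and Li (2012) and Zhou and Zou (2023). For normal errors and a log-linear variance, Sharpnack and Kolar (2014) obtained a local minimizer that selects variance coefficients of larger order than $\sqrt{(\log p)/n}$, provided the sparsity is well below $\sqrt n$. Asymptotic tests for heteroscedasticity appear in Li and Yao (2019), Shinkyu (2022) and Chi (2022). None of these results controls false discoveries in a finite sample when the mean is poorly estimated.

Model-X methods [Candès et al. (2018)] provide finite-sample control when the covariate distribution is known, as it is in randomized experiments and designed genetic crosses. But they test conditional independence. A variable that enters only the mean violates that hypothesis, and so does a variable that enters only the scale. They therefore do not answer the question of Gu and Zou.

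In this paper we answer it within the model-X framework. We draw several copies of the covariate under test and, within small blocks of observations, project the response away from the covariate and all its copies together. This removes the unknown mean effect exactly, and the covariate remains exchangeable with its copies. The results are as follows.

1. The false discovery rate (FDR) for the scale variables is controlled for all $n$, $p$, $\boldsymbol\gamma$ and error distributions (Theorem 1).
2. Under boundedness, nondegeneracy and fourth moment conditions, scale coefficients of order $\sqrt{(\log p)/n}$ are found without sparsity, and without estimating the mean (Theorem 2).
3. If the error density is also smooth and the pilot estimates are consistent, at any rate, the procedure can be tuned to lose an arbitrarily small fraction of the available information (Theorem 3). For independent covariates and sparse coefficients we obtain the selection threshold with its exact constant, allowing $|A_1|\log p=o(n)$ (Theorem 4).
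4. With symmetric errors, the FDR is also controlled for $A_1$ and for $A_1\cap A_2$ (Theorem 5). With unrestricted errors, no valid test of a mean coefficient has nontrivial power (Theorem 6). In this sense the scale is easier to certify than the mean.

The penalized methods above do not need the covariate distribution, so our assumptions are different from theirs rather than weaker. Theorem 6 shows that, in sufficiently high dimension, some assumption on the design or the mean is unavoidable.

Several ingredients come from earlier work. The hypothesis that a randomized covariate has a constant additive effect was treated by Ding, Feller and Miratrix (2016). Following Berger and Boos (1994), they maximize a randomization p-value over the unknown constant, which already gives a valid, generally conservative, test of one hypothesis. Removing a linear nuisance together with its permuted versions underlies the fixed-design tests of Lei and Bickel (2021), Guan (2024) and Wen, Wang and Wang (2025), and the dispersion test of Hilbert, MacEachern and Zhang (2024). These tests use exchangeable errors and $p<n$. Model-X e-values were developed by Shaer, Maman and Romano (2023) and Grünwald, Henzi and Lardy (2024), and the efficiency of model-X tests of conditional independence was studied by Niu et al. (2024). Our selection rule is that of Wang and Ramdas (2022). To our knowledge, the blockwise projection of copies, its efficiency theory and the procedure for the mean are new.

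Section 2 presents COPE and its theory, and Section 3 derives the sharp threshold. Section 4 treats the mean and the overlap. Section 5 examines the assumptions. The proofs are collected in Section 6.

## 2. High-dimensional selection of scale variables

### 2.1. Background and setup

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,y)$, with $p\ge2$. Write $\mathbf x_{-j}$ for $\mathbf x$ without its $j$th coordinate. We assume that one can sample from the conditional law of $x_j$ given $\mathbf x_{-j}$. Consider the hypothesis

$$
H_j^{\mathrm S}:\quad\text{for some }t\in\mathbb R,\ \ y-tx_j\text{ is independent of }x_j\text{ given }\mathbf x_{-j}.
$$

In model (1.1), $H_j^{\mathrm S}$ holds whenever $\omega_j=0$, whatever the value of $\gamma_j$. The hypothesis itself does not restrict how $y$ depends on $\mathbf x_{-j}$. It also has a meaning for asymmetric least squares. Expectiles determine an integrable distribution [see Newey and Powell (1987)]. Hence, if all conditional expectiles of $y$ are linear, $H_j^{\mathrm S}$ holds when the coefficient of $x_j$ is the same at every level.

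An *e-value* for a hypothesis is a nonnegative statistic whose mean is at most one under that hypothesis. Given statistics $E_1,\ldots,E_p$ and $q\in(0,1)$, let $\hat k$ be the largest $k\ge1$ such that at least $k$ of them are no smaller than $p/(qk)$. Define

$$
\hat A=\{j:E_j\ge p/(q\hat k)\},\qquad \tilde A=\{j:E_j\ge p/q\}, \tag{2.1}
$$

with $\hat A=\varnothing$ if there is no such $k$. Note that $\tilde A\subset\hat A$. If $\mathcal N$ is the set of true hypotheses, the FDR of $\hat A$ is $\mathbb E\{|\hat A\cap\mathcal N|/(|\hat A|\vee1)\}$.

### 2.2. Methodology

The procedure may use pilot functions $\hat\mu_j(\mathbf x_{-j})$ and $\hat\sigma_j(\mathbf x_{-j})>0$, fitted on an independent auxiliary sample. The choice $\hat\mu_j=0$, $\hat\sigma_j=1$ is allowed. Except in Section 3, we condition on the auxiliary sample and treat the pilots as fixed.

Fix integers $m>K\ge2$ and $L\ge0$. Fix also a sequence $h_1,h_2,\ldots$ of smooth, compactly supported functions that is uniformly dense in the continuous, compactly supported functions on $\mathbb R$. Let $\chi(t)$ be the truncation of $t$ to $[-1/4,1/4]$. Finally, let

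$$
\Lambda=\{i/\sqrt n:\ i\in\mathbb Z,\ 1\le|i|\le\sqrt n\},\qquad w_{i/\sqrt n}=\frac1{2|i|(|i|+1)}.
$$

The weights sum to at most one.

---

**Algorithm 1: COPE for variable $j$**

1. Form $M=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations.
2. In each block $b$:
   - (2.1) Form an $m\times K$ matrix $\mathbf Z$. Its first column contains the observed $x_{ij}$. The other entries of row $i$ are independent draws from the law of $x_j$ given $\mathbf x_{i,-j}$. Let $\bar Z_i$ be the mean of row $i$.
   - (2.2) Let $\mathbf Q$ be the projection onto the orthogonal complement of the column space of $\mathbf Z$. Put $\mathbf r=\mathbf Q\,(y_i-\hat\mu_j(\mathbf x_{i,-j}))_i$.
   - (2.3) With $\hat\sigma_i=\hat\sigma_j(\mathbf x_{i,-j})$, put $v_{i0}=r_i^2$ and $v_{il}=h_l(r_i/\hat\sigma_i)/\hat\sigma_i$ for $1\le l\le L$.
   - (2.4) For each $l$, compute $T_k=\sum_i(Z_{ik}-\bar Z_i)v_{il}$, $1\le k\le K$, and
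$$
G_b(l,\lambda)=1+\chi(\lambda T_1)-\frac1K\sum_{k=1}^K\chi(\lambda T_k),\qquad\lambda\in\Lambda.
$$
3. Output
$$
E_j^{\mathrm S}=\frac1{L+1}\sum_{l=0}^L\sum_{\lambda\in\Lambda}w_\lambda\prod_{b=1}^MG_b(l,\lambda).
$$

---

The factors $G_b$ lie in $[1/2,3/2]$, and $\sum_kT_k=0$. Adding a multiple of $x_j$ to the response leaves the output unchanged. We write $\hat A_2$ and $\tilde A_2$ for the sets (2.1) computed from $E_1^{\mathrm S},\ldots,E_p^{\mathrm S}$.

### 2.3. Theory

#### 2.3.1. Error control

THEOREM 1. *For every law of $y$ given $\mathbf x$, all pilots and all $n,p,K,L,m$ as above, $E_j^{\mathrm S}$ is an e-value for $H_j^{\mathrm S}$. The FDR of $\hat A_2$ is at most $q$, and $\tilde A_2$ contains a true hypothesis with probability at most $q$.*

REMARK 1. A nonlinear mean effect spanned by $d$ known functions of $x_j$ is handled by projecting out all $dK$ transformed columns, with $m>dK$. The proof is unchanged. For a covariate with finitely many values, such as a genotype, this covers every additive effect.

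#### 2.3.2. Power without sparsity

We now work in model (1.1). Define

$$
\xi_j=x_j-\mathbb E(x_j|\mathbf x_{-j}),\qquad\bar\sigma_j=\mathbb E\{\sigma(\mathbf x)|\mathbf x_{-j}\},\qquad e_j=\gamma_0+\mathbf x_{-j}^{\mathrm T}\boldsymbol\gamma_{-j}-\hat\mu_j(\mathbf x_{-j}).
$$

Thus $\sigma(\mathbf x)=\bar\sigma_j+\omega_j\xi_j$. The following conditions involve a constant $B\ge2$.

(C1) $|x_j|\le B$ and $\mathbb E\xi_j^2\ge1/B$ for all $j$.

(C2) $1/B\le\sigma(\mathbf x)\le B$, $\mathbb E\varepsilon^2=1$ and $\mathbb E\varepsilon^4\le B$.

(C3) $\mathbb Ee_j^4\le B$ for all $j$.

With $\hat\mu_j=0$, condition (C3) bounds the size of the mean function. It allows all $p$ mean coefficients to be nonzero.

THEOREM 2. *Assume model (1.1), conditions (C1)–(C3) and $m\ge48B^5K$. There are positive constants $c,C,C'$, depending only on $B,K,L,m$, such that*

$$
\mathrm P\{E_j^{\mathrm S}\le\exp(cn\omega_j^2)\}\le\exp(-cn\omega_j^2)\qquad\text{whenever }n\omega_j^2\ge C.
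$$

*Consequently, with probability at least $1-q$, both $\tilde A_2$ and $\hat A_2$ contain every $j$ with $|\omega_j|\ge C'\sqrt{\log(p/q)/n}$. If all nonzero $\omega_j$ are this large, then $\mathrm P(\tilde A_2=A_2)\ge1-2q$.*

#### 2.3.3. Efficiency

Sharp constants require a regular error distribution.

(C4) The error has a fixed positive density $f$, and $g=\log f$ has a bounded, continuous second derivative.

Standardized normal, logistic and skew-normal densities qualify, as do Student densities with more than four degrees of freedom. Put

$$
J=\min_{a\in\mathbb R}\mathbb E\{1+(\varepsilon-a)g'(\varepsilon)\}^2,\qquad I_j=J\,\mathbb E(\xi_j^2/\bar\sigma_j^2), \tag{2.2}
$$

and let $a_f$ be the minimizer. The number $J$ is the Fisher information for scale when location is unknown. For normal errors, $J=2$.

In the next theorem, the dimension, the covariate law, the coefficients, the pilots and the index $j$ may all change with $n$.

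THEOREM 3. *Assume model (1.1) and conditions (C1), (C2) and (C4). Suppose that $\omega_j\to0$ and $n\omega_j^2\to\infty$. Fix $\eta\in(0,1)$.*

(1) *Suppose that $1/B\le\hat\sigma_j\le B$ and $\mathbb Ee_j^2+\mathbb E(\hat\sigma_j-\bar\sigma_j)^2\to0$. For every sufficiently large $K$, there are $L_0$ and $m_0$, depending only on $\eta,B,K,f$ and the sequence $(h_l)$, such that for fixed $L\ge L_0$ and $m\ge m_0$,*

$$
\mathrm P\{\log E_j^{\mathrm S}\ge(1-\eta)n\omega_j^2I_j/2\}\to1.
$$

(2) *Every test of $H_j^{\mathrm S}$ that uses $n+o(n)$ observations and has level $\exp\{-(1+\eta)n\omega_j^2I_j/2\}$ for the given covariate law has power tending to zero.*

By Markov's inequality, rejecting when $E_j^{\mathrm S}\ge1/\alpha$ gives a test of level $\alpha$. So when $\alpha\to0$ and $\log(1/\alpha)=o(n)$, the smallest detectable scale coefficient is, to first order,

$$
\{2\log(1/\alpha)/(nI_j)\}^{1/2}.
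$$

This holds for correlated covariates as well as independent ones.

REMARK 2. No convergence rate is required of the pilots. Procedures based on estimated residuals usually need one to control their bias. Here the block statistic is exactly centered under the hypothesis, so pilot errors change the signal only by a factor $1+o(1)$. The algorithm does not use $f$, although the values of $L$ and $m$ needed for a given efficiency depend on it. As in adaptive estimation [Bickel (1982)], the unknown score is approximated in $L_2(f)$.

## 3. Application: The sharp threshold for scale selection

Let $x_1,\ldots,x_p$ be independent, with mean zero, variance one and $|x_j|\le B$. Let $\Theta(\rho)$ be the set of parameters in (1.1) satisfying

$$
\begin{gathered}
|\gamma_0|\le B,\qquad\|\boldsymbol\gamma\|_2\le B,\qquad|A_1|\le s_1,\\
\omega_0=1,\qquad1/B\le\sigma(\mathbf x)\le B,\qquad|A_2|=s,\qquad\min_{j\in A_2}|\omega_j|\ge\rho.
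\end{gathered}
$$

The true positive rate of a selected set $\hat A$ is $\mathrm{TPR}=\mathbb E|\hat A\cap A_2|/s$. Define

$$
\rho^*=\{2\log(p/s)/(nJ)\}^{1/2}.
$$

THEOREM 4. *Let the covariates be as above, and let the error satisfy (C2) and (C4). Suppose that $1\le s\le s_1$, $p/s\to\infty$, $s_1\log p=o(n)$ and $s^2\log p=o(n)$. Fix $q,\eta\in(0,1)$.*

(1) *There are constants $K,L,m$, and pilots computed by thresholding from $o(n)$ auxiliary observations, for which $\hat A_2$ has FDR at most $q$ for every $n$ and*

$$
\inf_{\Theta((1+\eta)\rho^*)}\mathrm{TPR}\to1.
$$

(2) *Every procedure based on $n+o(n)$ observations, even one that knows $f$, satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\Theta((1-\eta)\rho^*)}(\mathrm{FDR}+1-\mathrm{TPR})\ge1.
$$

The bound in part (2) is the risk of selecting nothing. The factor $\{2\log(p/s)\}^{1/2}$ is familiar from the normal sequence model [Arias-Castro and Chen (2017), Butucea et al. (2018)].

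REMARK 3. The least favorable parameters in the proof have $\gamma_j=-a_f\omega_j$. When $a_f\ne0$, which requires asymmetric errors, the mean and scale supports then coincide and the mean effect partly hides the scale effect. The minimization in (2.2) accounts for this cost of overlap.

## 4. Selection of mean variables and of the overlap

### 4.1. Formulation and computation

We now need a hypothesis that lets $x_j$ affect the scale freely:

$$
H_j^{\mathrm M}:\quad\text{for some function }\mu,\text{ the law of }y-\mu(\mathbf x_{-j})\text{ given }\mathbf x\text{ is symmetric about zero}.
$$

In model (1.1) with symmetric errors, it holds whenever $\gamma_j=0$.

For each observation, draw one copy $\tilde x_{ij}$ from the law of $x_j$ given $\mathbf x_{i,-j}$. Put

$$
U_i=(x_{ij}-\tilde x_{ij})\{y_i-\hat\mu_j(\mathbf x_{i,-j})\},\qquad
\phi(t)=\begin{cases}1+t,&|t|\le1/6,\\1/2,&|t|>1/6,\end{cases}
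$$

and define

$$
E_j^{\mathrm M}=\sum_{\lambda\in\Lambda}w_\lambda\prod_{i=1}^n\phi(\lambda U_i).
$$

Let $\hat A_1$ and $\tilde A_1$ be the resulting sets (2.1). Let $\hat A_{12}$ be the first set in (2.1) computed from the statistics $E_j^{\mathrm M}\wedge E_j^{\mathrm S}$.

### 4.2. Theory

THEOREM 5. (1) *For all $n$, $p$ and pilots, and without moment conditions, $E_j^{\mathrm M}$ is an e-value for $H_j^{\mathrm M}$. In model (1.1) with symmetric errors, $\hat A_1$ has FDR at most $q$ for $A_1$, and $\hat A_{12}$ has FDR at most $q$ for $A_1\cap A_2$.*

(2) *Assume the conditions of Theorem 2, symmetric errors and $\|\boldsymbol\gamma\|_\infty\le B$. There is a constant $C'$, depending only on $B,K,L,m$, such that if all nonzero entries of $\boldsymbol\gamma$ and $\boldsymbol\omega$ have magnitude at least $C'\sqrt{\log(p/q)/n}$, then*

$$
\mathrm P(\tilde A_1=A_1,\ \tilde A_2=A_2)\ge1-4q.
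$$

## 5. The role of the assumptions

THEOREM 6. *Consider model (1.1) with no restriction on the mean coefficients.*

(1) *Fix a design matrix of rank $n$. Suppose that a procedure for selecting scale variables has FDR at most $q$ in every homoscedastic normal model with this design. Then, in every model (1.1) with this design and normal errors, it makes a discovery with probability at most $q$.*

(2) *Suppose that such a procedure has FDR at most $q$ in every homoscedastic normal model, for every covariate law on $[-B,B]^p$. Then it makes a discovery with probability at most $q+n^2/(2p)$ in every model with normal errors, condition (C2) and a covariate density on this cube.*

(3) *Fix a known covariate law on $[-B,B]^p$. Suppose that a test of $\gamma_j=0$ has level $q$ for all mean-zero error laws. Then its power is at most $q$ in every model that satisfies (C2) and has an error density.*

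Partial knowledge of the covariate law can still be enough. Suppose that the conditional law of $x_j$ depends on $\mathbf x_{-j}$ only through a known discrete stratum. One can form blocks within strata and use independent uniform permutations of the observed column as its copies. The columns remain exchangeable, so the proof of Theorem 1 applies. This includes independent covariates with unknown marginals.

For normal covariates, a second reduction is available. Pair the observations. For a pair $(\mathbf x,y)$, $(\mathbf x',y')$, put

$$
\mathbf s=\mathbf x+\mathbf x',\qquad\mathbf d=\mathbf x-\mathbf x',\qquad D=y-y'.
$$

PROPOSITION 1. *Let $\mathbf x$ be multivariate normal. Under $H_j^{\mathrm S}$, $(D,\mathbf d)$ is independent of $s_j$ given $\mathbf s_{-j}$. If $y-\mathbf x^{\mathrm T}\boldsymbol\gamma$ is independent of $\mathbf x$ for some $\boldsymbol\gamma$, then $(D,\mathbf d)$ is independent of $\mathbf s$.*

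Permuting the sums $\mathbf s$ among the pairs therefore gives an exact test of the homoscedastic linear model in any dimension, with unknown covariance, coefficients and error law. Likewise, any model-X knockoff procedure with covariates $\mathbf s$ and response $(D,\mathbf d)$ controls the FDR for the hypotheses $H_j^{\mathrm S}$. Our power results concern only the procedures of Sections 2 and 4, and not these variants.

## 6. Proofs

We begin with three lemmas. The symbol $\circ$ denotes the entrywise product, and $\|\cdot\|$ is the Euclidean norm.

LEMMA 1. *Let $|\theta|\le B^2$ and $M=\lfloor n/m\rfloor$. For each $\lambda\in\Lambda$, let $G_1(\lambda),\ldots,G_M(\lambda)$ be positive and i.i.d. Suppose that, for constants $\alpha,\beta>0$,*

$$
\mathbb E\{G_1(\lambda)^{-1}\}\le1-\alpha\lambda\theta+\beta\lambda^2\qquad\text{whenever }\lambda\theta>0.
$$

*If $E\ge(L+1)^{-1}\sum_\lambda w_\lambda\prod_bG_b(\lambda)$, then $\mathrm P(E\le e^{cn\theta^2})\le e^{-cn\theta^2}$ for $n\theta^2\ge C$. Here $c,C>0$ depend only on $\alpha,\beta,B,L,m$.*

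PROOF. Let $c_1=\min\{\alpha/(2\beta),B^{-2}\}$ and $\lambda=\operatorname{sgn}(\theta)\lfloor c_1\sqrt n|\theta|\rfloor/\sqrt n$. For $C$ large, we have $\lambda\in\Lambda$ and

$$
c_1|\theta|/2\le|\lambda|\le c_1|\theta|,\qquad w_\lambda\ge1/(4n\theta^2),\qquad M\ge n/(2m).
$$

It follows that $\mathbb EG_1(\lambda)^{-1}\le\exp(-\alpha c_1\theta^2/4)$, and hence

$$
\mathbb E(E^{-1})\le4(L+1)n\theta^2\exp\{-\alpha c_1n\theta^2/(8m)\}.
$$

Take $c=\alpha c_1/(24m)$. For $C$ large, the right side is at most $e^{-2cn\theta^2}$. Markov's inequality completes the proof. □

LEMMA 2. *Let $\mathbf P$ be a fixed orthogonal projection of rank at most $K$. Let $\mathbf u$ have independent centered entries. Then*

$$
\mathbb E\|\mathbf{Pu}\|^2\le K\max_i\mathbb Eu_i^2,\qquad\mathbb E\|\mathbf{Pu}\|^4\le3K^2\max_i\mathbb Eu_i^4.
$$

PROOF. For a unit vector $\mathbf z$, expanding gives $\mathbb E(\mathbf z^{\mathrm T}\mathbf u)^2\le\max_i\mathbb Eu_i^2$ and $\mathbb E(\mathbf z^{\mathrm T}\mathbf u)^4\le3\max_i\mathbb Eu_i^4$. Sum over an orthonormal basis of the range of $\mathbf P$, using the Cauchy–Schwarz inequality for the second bound. □

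For the next lemma, put $\psi(u)=-1-(u-a_f)g'(u)$. Condition (C4) gives $|g'(u)|\le C(1+|u|)$, so $\psi\in L_2(f)$ by (C2). Integration by parts and the definition of $a_f$ yield

$$
\mathbb E\psi(\varepsilon)=0,\qquad\mathbb E\{\psi(\varepsilon)g'(\varepsilon)\}=0,\qquad J=\mathbb E\psi^2(\varepsilon)=1-\mathbb E\{(\varepsilon-a_f)^2g''(\varepsilon)\}. \tag{6.1}
$$

There are no boundary terms, because $(u-a_f)f$ and $(u-a_f)^2f'$ are integrable together with their derivatives. Since $\psi$ is continuous and $\psi(a_f)=-1$, we have $J>0$. Also $I_j\ge J/B^3$.

LEMMA 3. *Assume (C1), (C2), (C4), $\omega_j\to0$ and $N\omega_j^2\to\infty$. Let $\mathrm P$ be the law of $N$ observations from (1.1). Let $\mathrm P_0$ be their law when the response is instead*

$$
y=\gamma_0+\mathbf x^{\mathrm T}\boldsymbol\gamma+a_f\omega_j\xi_j+\bar\sigma_j\varepsilon.
$$

*Then $H_j^{\mathrm S}$ holds under $\mathrm P_0$. For each $\eta>0$, uniformly over events $\mathcal E$, which may involve independent randomization,*

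$$
\mathrm P(\mathcal E)\le\exp\{(1+\eta)N\omega_j^2I_j/2\}\,\mathrm P_0(\mathcal E)+o(1).
$$

PROOF. Under $\mathrm P_0$, the variable $y-(\gamma_j+a_f\omega_j)x_j$ is a function of $(\mathbf x_{-j},\varepsilon)$. This proves the first claim.

Put $t=\omega_j\xi_j/\bar\sigma_j$, which tends to zero uniformly. Under $\mathrm P$, the log likelihood ratio of one observation is

$$
\ell_t(\varepsilon)=g(\varepsilon)-g\{\varepsilon+t(\varepsilon-a_f)\}-\log(1+t).
$$

For nonrandom $t\to0$, Taylor's formula, dominated convergence and (6.1) give $\mathbb E\ell_t=Jt^2/2+o(t^2)$. Moreover, $|\ell_t|\le C|t|(1+\varepsilon^2)$. The total log likelihood ratio therefore has mean $(1+o(1))N\omega_j^2I_j/2$ and variance $O(N\omega_j^2)$. By Chebyshev's inequality, it exceeds $(1+\eta)N\omega_j^2I_j/2$ with probability $o(1)$. Changing measure on the complementary event proves the lemma. □

PROOF OF THEOREM 1. Let $t$ be as in $H_j^{\mathrm S}$, and put $W_i=y_i-tx_{ij}$. Condition on all $(\mathbf x_{i,-j},W_i)$. The matrices $\mathbf Z$ of different blocks are then independent, and each has exchangeable columns.

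The projection $\mathbf Q$ annihilates the first column of $\mathbf Z$, so

$$
\mathbf r=\mathbf Q\,(W_i-\hat\mu_j(\mathbf x_{i,-j}))_i.
$$

Permuting the columns changes neither $\mathbf Q$ nor the row means. Hence $(T_1,\ldots,T_K)$ is exchangeable, and each $G_b(l,\lambda)$ has conditional mean one. So does the product over blocks. Thus $\mathbb EE_j^{\mathrm S}\le1$.

The rest is the argument of Wang and Ramdas (2022). Every $j\in\hat A$ satisfies $E_j\ge p/(q|\hat A|)$, and therefore

$$
\frac{|\hat A\cap\mathcal N|}{|\hat A|\vee1}\le\frac qp\sum_{j\in\mathcal N}E_j. \tag{6.2}
$$

Take expectations. The claim for $\tilde A_2$ follows from Markov's inequality and a union bound. □

In the next two proofs we work within one block and suppress $j$. Thus $\omega=\omega_j$, and $\xi_i,\bar\sigma_i,e_i$ are the values at observation $i$. Write $\sigma_i=\sigma(\mathbf x_i)$, $\mathbf P=\mathbf I-\mathbf Q$ and $a_i=Z_{i1}-\bar Z_i$. Then $|a_i|\le2B$, and

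$$
\mathbb E(a_i|\mathbf x_i)=(1-K^{-1})\xi_i,\qquad\mathbb E(a_i^2|\mathbf x_{i,-j})=(1-K^{-1})\mathbb E(\xi_i^2|\mathbf x_{i,-j}). \tag{6.3}
$$

The projected residual is $\mathbf r=\mathbf Q(\boldsymbol\sigma\circ\boldsymbol\varepsilon+\mathbf e)$. The errors are independent of the covariates and the copies, so Lemma 2 applies conditionally on these.

PROOF OF THEOREM 2. We use only the score $l=0$. Given the covariates and copies, $r_i^2$ has mean $\sum_kQ_{ik}^2\sigma_k^2+(\mathbf{Qe})_i^2$. If $\sigma_k$ is replaced by $\bar\sigma_k$, this expression becomes invariant under permutations of the columns of $\mathbf Z$, and its product with $a_i$ has mean zero. Hence

$$
\mathbb ET_1=\mathbb E\sum_{i,k=1}^ma_iQ_{ik}^2(\sigma_k^2-\bar\sigma_k^2).
$$

We have $|\sigma_k^2-\bar\sigma_k^2|\le4B^2|\omega|$. Since $\sum_kQ_{ik}^2=Q_{ii}$,

$$
\sum_{i,k}|Q_{ik}^2-I(i=k)|=\sum_i(1+Q_{ii}-2Q_{ii}^2)\le3\sum_i(1-Q_{ii})\le3K.
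$$

By (6.3), $\mathbb ET_1$ therefore differs from $m(1-K^{-1})\mathbb E\{\xi_j\sigma^2(\mathbf x)\}$ by at most $24B^3K|\omega|$.

Let $\tilde{\mathbf x}$ be $\mathbf x$ with $x_j$ replaced by a conditional copy. Then

$$
\mathbb E\{\xi_j\sigma^2(\mathbf x)\}=\frac\omega2\,\mathbb E\big[(x_j-\tilde x_j)^2\{\sigma(\mathbf x)+\sigma(\tilde{\mathbf x})\}\big].
$$

This has the sign of $\omega$ and magnitude at least $2|\omega|/B^2$. As $m\ge48B^5K$, we obtain $\mathbb ET_1/\omega\ge m/(2B^2)$.

Next, $|T_k|\le2B\|\boldsymbol\sigma\circ\boldsymbol\varepsilon+\mathbf e\|^2$, so $\mathbb ET_k^2\le C_1$ for a constant $C_1=C_1(B,m)$. Put $X=G_b(0,\lambda)-1$. From $|\chi(t)-t|\le t^2$, $|\chi(t)|\le|t|$ and $\sum_kT_k=0$, we get

$$
\mathbb EX\ge\lambda\mathbb ET_1-2C_1\lambda^2,\qquad\mathbb EX^2\le4C_1\lambda^2.
$$

Also $(1+X)^{-1}\le1-X+2X^2$, because $X\ge-1/2$. Finally, $\omega^2\mathbb E\xi_j^2\le B^2$ gives $|\omega|\le B^2$. Lemma 1 now applies with $\theta=\omega$ and proves the tail bound.

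Choose $C'$ so that $|\omega_j|\ge C'\sqrt{\log(p/q)/n}$ implies both $n\omega_j^2\ge C$ and $cn\omega_j^2\ge\log(p/q)$. A union bound and Theorem 1 give the remaining claims. □

PROOF OF THEOREM 3. Part (2) follows from Lemma 3, applied with $\eta/2$ and $N=n+o(n)$.

For part (1), fix $h=h_l$. Below, $C_h$ depends only on $h$ and $B$. Put

$$
\Delta^2=\mathbb Ee_j^2+\mathbb E(\hat\sigma_j-\bar\sigma_j)^2+\omega^2,\qquad V=(1-K^{-1})I_j/J.
$$

By assumption, $\Delta\to0$. The functions $h(r/z)/z$ and $h'(r/z)/z^2$ are bounded and Lipschitz in $(r,z)\in\mathbb R\times[1/B,B]$, because $h$ is smooth and compactly supported.

*Step 1: The mean of $T_1$.* For $t$ between $0$ and $\omega$, let

$$
\mathbf r(t)=\mathbf Q(\bar{\boldsymbol\sigma}\circ\boldsymbol\varepsilon+t\,\boldsymbol\xi\circ\boldsymbol\varepsilon+\mathbf e),
$$

and let $T_1(t)$ be the corresponding statistic. The observed statistic is $T_1(\omega)$. Exchangeability gives $\mathbb ET_1(0)=0$ exactly, whatever the pilots are. Differentiating,

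$$
T_1'(t)=\sum_ia_i\hat\sigma_i^{-2}h'\{r_i(t)/\hat\sigma_i\}\,[\mathbf Q(\boldsymbol\xi\circ\boldsymbol\varepsilon)]_i.
$$

Lemma 2 and the fact that $\mathbf Q$ is a contraction yield

$$
\mathbb E\|\mathbf P(\boldsymbol\xi\circ\boldsymbol\varepsilon)\|^2\le4B^2K,\qquad\mathbb E\|\mathbf r(t)-\bar{\boldsymbol\sigma}\circ\boldsymbol\varepsilon\|^2\le C_h(K+m\Delta^2).
$$

In $T_1'(t)$, replace $\mathbf Q(\boldsymbol\xi\circ\boldsymbol\varepsilon)$ by $\boldsymbol\xi\circ\boldsymbol\varepsilon$, and then replace $(r_i(t),\hat\sigma_i)$ by $(\bar\sigma_i\varepsilon_i,\bar\sigma_i)$. By the Cauchy–Schwarz inequality, the expectation changes by at most $C_h(\sqrt{mK}+m\Delta)$. Integrating over $t$ and using (6.3), we find

$$
\left|\frac{\mathbb ET_1}{m\omega}-V\,\mathbb E\{\varepsilon h'(\varepsilon)\}\right|\le C_h(\sqrt{K/m}+\Delta). \tag{6.4}
$$

*Step 2: The second moment of $T_1$.* Let $\mathbf u=\mathbf P(\bar{\boldsymbol\sigma}\circ\boldsymbol\varepsilon)$. By the Lipschitz property, $T_1$ is within $C_hm\Delta$ in $L_2$ of

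$$
\sum_i\frac{a_i}{\bar\sigma_i}h\Big(\varepsilon_i-\frac{u_i}{\bar\sigma_i}\Big)=\sum_i\frac{a_ih(\varepsilon_i)}{\bar\sigma_i}-\sum_i\frac{a_ih'(\varepsilon_i)}{\bar\sigma_i^2}u_i+R,
$$

where $|R|\le C_h\|\mathbf u\|^2$. The first sum on the right has independent centered terms, and its second moment is $mV\mathbb Eh^2(\varepsilon)$ by (6.3). By Lemma 2, $R$ has $L_2$ norm at most $C_hK$.

In the second sum, split $h'(\varepsilon_i)$ into its mean and its centered part. The mean contributes at most $2B^4|\mathbb Eh'(\varepsilon)|\sqrt{mK}$ in $L_2$. The centered part contributes $\mathbf b^{\mathrm T}\mathbf u=(\mathbf{Pb})^{\mathrm T}\mathbf u$, where $\mathbf b$ has bounded, conditionally independent, centered entries. Its $L_2$ norm is at most $C_hK$, by the Cauchy–Schwarz inequality and Lemma 2. Altogether,

$$
\Big(\frac{\mathbb ET_1^2}m\Big)^{1/2}\le\{V\mathbb Eh^2(\varepsilon)\}^{1/2}+2B^4\sqrt K\,|\mathbb Eh'(\varepsilon)|+C_h\Big(\frac K{\sqrt m}+\sqrt m\,\Delta\Big). \tag{6.5}
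$$

*Step 3: Choice of constants.* Integration by parts gives

$$
\mathbb Eh'(\varepsilon)=-\mathbb E(hg')(\varepsilon),\qquad\mathbb E\{\varepsilon h'(\varepsilon)\}=\mathbb E\{h(\psi-a_fg')\}(\varepsilon).
$$

The sequence $(h_l)$ is dense in $L_2(f)$. As $h\to\psi$ in that space, (6.1) shows that $\mathbb Eh'(\varepsilon)\to0$, $\mathbb E\{\varepsilon h'(\varepsilon)\}\to J$ and $\mathbb Eh^2(\varepsilon)\to J$.

Let $\kappa>0$ be small and $K\ge1/\kappa$. Choose $h=h_{L_0}$ such that

$$
\mathbb E\{\varepsilon h'(\varepsilon)\}\ge(1-\kappa)J,\qquad\mathbb Eh^2(\varepsilon)\le(1+\kappa)^2J,\qquad2B^4\sqrt K\,|\mathbb Eh'(\varepsilon)|\le\kappa(J/B^3)^{1/2}.
$$

Recall that $I_j\ge J/B^3$. By (6.4) and (6.5), there is $m_0$ such that, for each fixed $m\ge m_0$ and all large $n$,

$$
\mathbb ET_1/\omega\ge(1-3\kappa)mI_j,\qquad\mathbb ET_1^2\le(1+3\kappa)^2mI_j.
$$

*Step 4: The product over blocks.* Take $\lambda\in\Lambda$ nearest to $\omega$, so that $\lambda/\omega\to1$. The $T_k$ are bounded by a constant. For large $n$ the truncation is therefore inactive, and $G_b=1+\lambda T_1$. Since $\log G_b=\lambda T_1-\lambda^2T_1^2/2+O(|\lambda|^3)$,

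$$
\mathbb E\sum_b\log G_b\ge n\omega^2I_j\{1-3\kappa-(1+3\kappa)^2/2-o(1)\}.
$$

The variance of this sum is $O(n\omega^2)$. Keeping only this term of the mixture $E_j^{\mathrm S}$ costs $\log\{(L+1)/w_\lambda\}=O\{\log(n\omega^2)\}$. For $\kappa$ small in terms of $\eta$, Chebyshev's inequality proves part (1). □

PROOF OF THEOREM 4. *The pilots.* Choose $n_0=o(n)$ and $t>0$ such that $(\log p)/n_0=o(t^2)$ and $s_1t^2\to0$. Consider a response $U$ with bounded second moment, and put $\boldsymbol\theta=\mathbb E(\mathbf xU)$. Let $\hat{\boldsymbol\theta}$ be the mean of $\mathbf xU$ over $n_0$ observations, soft thresholded at $t$.

By symmetrization and the maximal inequality for Rademacher sums, the sample mean has expected sup-norm error $O(\sqrt{(\log p)/n_0})$. This error is at most $t$ with probability tending to one. On that event, every $s_1$-sparse vector $\boldsymbol\theta^\circ$ satisfies

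$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|\le\|\boldsymbol\theta-\boldsymbol\theta^\circ\|+2t\sqrt{s_1}. \tag{6.6}
$$

Indeed, soft thresholding is a contraction. Applied to $\boldsymbol\theta^\circ$ plus the sampling error, it returns zero off the support and errs by at most $2t$ on it.

First take $U=y$ and $\boldsymbol\theta^\circ=\boldsymbol\theta=\boldsymbol\gamma$, and estimate $\gamma_0$ by the sample mean. This gives a linear function $\hat\mu$ whose coefficients are consistent in Euclidean norm.

On a second sample of size $n_0$, take $U=|y-\hat\mu(\mathbf x)|$ and $\boldsymbol\theta^\circ=\mathbb E|\varepsilon|\,\boldsymbol\omega$. The $L_2$ norm of $U-\sigma(\mathbf x)|\varepsilon|$ is $o_P(1)$, so Bessel's inequality gives $\|\boldsymbol\theta-\boldsymbol\theta^\circ\|=o_P(1)$. The sample mean $\bar U$ converges to $\mathbb E|\varepsilon|$. By (6.6), $\hat{\boldsymbol\omega}=\hat{\boldsymbol\theta}/\bar U$ is consistent.

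Obtain $\hat\mu_j$ and $\hat\sigma_j$ by deleting the $j$th term from $\hat\mu(\mathbf x)$ and from $1+\mathbf x^{\mathrm T}\hat{\boldsymbol\omega}$, and truncate $\hat\sigma_j$ to $[1/B,B]$. The pilot errors in Theorem 3 then tend to zero in probability, uniformly in $j$ and the parameters. Each $e_j$ is an affine function of bounded independent standardized variables, so $\mathbb Ee_j^4\le C(\mathbb Ee_j^2)^2$. Hence (C3) also holds with probability tending to one.

*Part (1).* Choose $K,L,m$ from Theorem 3 with $\eta/(1+\eta)$ in place of $\eta$, and with $m\ge48B^5K$. Jensen's inequality gives $I_j=J\,\mathbb E\bar\sigma_j^{-2}\ge J$. We claim that, uniformly over $j\in A_2$ and the parameters,

$$
\mathrm P\{E_j^{\mathrm S}\ge(p/s)^{1+\eta}\}\to1. \tag{6.7}
$$

If $|\omega_j|\ge C_2\rho^*$ for a large constant $C_2$, this follows from Theorem 2. Along any sequence with $(1+\eta)\rho^*\le|\omega_j|\le C_2\rho^*$, it follows from Theorem 3. This proves the claim.

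Thus a fraction $1-o_P(1)$ of $A_2$ meets the bound in (6.7). For large $n$, that bound exceeds $2p/(qs)$. Whenever at least $s/2$ variables meet it, rule (2.1) selects them all. Hence $\mathrm{TPR}\to1$ uniformly. The FDR bound is Theorem 1.

*Part (2).* Form $s$ disjoint groups of $N_0=\lfloor p/s\rfloor$ variables. Choose one index uniformly and independently from each group. At these indices put $\omega_j=(1-\eta)\rho^*$ and $\gamma_j=-a_f\omega_j$. Set the other slopes and $\gamma_0$ to zero. Since $s\rho^*\to0$, these parameters lie in $\Theta((1-\eta)\rho^*)$ for large $n$, and $I_j\to J$ uniformly.

Fix one group and the indices chosen in the others. Let $\mathrm P_j$ be the law of the data when $j$ is chosen in this group. The law $\mathrm P_0$ of Lemma 3 is the same for all these $j$: it has no active variable in the group.

Put $D_0=N_0^{\eta/2}$. Let $\mathcal E_j$ be the event that $j$ is selected and at most $D_0$ members of its group are selected. Then $\sum_j\mathrm P_0(\mathcal E_j)\le D_0$. Since $(1+\eta)(1-\eta)^2<1-\eta$, Lemma 3 gives

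$$
\frac1{N_0}\sum_j\mathrm P_j(\mathcal E_j)\le N_0^{-\eta}D_0+o(1)\to0,
$$

uniformly in the fixed indices. Therefore the number $R_0$ of true discoveries in groups with at most $D_0$ selections has expectation $o(s)$, averaged over the chosen indices.

The other groups contain at most $|\hat A|/D_0$ true discoveries. If $|\hat A|\le s\sqrt{D_0}$, it follows that $|\hat A\cap A_2|/s\le R_0/s+D_0^{-1/2}$. Otherwise, the false discovery proportion is at least $1-D_0^{-1/2}$. In both cases,

$$
\frac{|\hat A\cap A_2|}s\le\frac{|\hat A\setminus A_2|}{|\hat A|\vee1}+\frac{R_0}s+D_0^{-1/2}.
$$

Taking expectations and averaging over the chosen indices proves part (2). □

PROOF OF THEOREM 5. Any four real numbers $t_1,\ldots,t_4$ with sum zero satisfy

$$
\phi(t_1)+\cdots+\phi(t_4)\le4. \tag{6.8}
$$

There is equality if all four lie in $[-1/6,1/6]$. Otherwise the left side is at most $3(7/6)+1/2=4$.

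Under $H_j^{\mathrm M}$, write $y-\hat\mu_j(\mathbf x_{-j})=z+\zeta$, where $z$ is a function of $\mathbf x_{-j}$ and $\zeta$ is symmetric given $\mathbf x$. Let $(\tilde x_j,\tilde\zeta)$ be an independent copy of $(x_j,\zeta)$ given $\mathbf x_{-j}$. The four variables

$$
(x_j-\tilde x_j)(z\pm\zeta),\qquad(\tilde x_j-x_j)(z\pm\tilde\zeta)
$$

all have the law of $U_i$, and their sum is zero. By (6.8), $\mathbb E\phi(\lambda U_i)\le1$, so $\mathbb EE_j^{\mathrm M}\le1$. The minimum $E_j^{\mathrm M}\wedge E_j^{\mathrm S}$ has mean at most one if either hypothesis holds. Part (1) follows from (6.2).

For part (2), we have $\mathbb EU_i=\gamma_j\mathbb E\xi_j^2$, and $\mathbb EU_i^2$ is bounded in terms of $B$. Checking the two ranges in the definition of $\phi$ shows that $1/\phi(t)\le1-t+42t^2$ for all $t$. Lemma 1 therefore applies with $m=1$, $L=0$ and $\theta=\gamma_j$. As in Theorem 2, it gives $\mathrm P(\tilde A_1=A_1)\ge1-2q$. Combine this with the bound for $\tilde A_2$. □

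PROOF OF THEOREM 6. In a homoscedastic model every discovery of a scale variable is false, so the FDR equals the probability of making a discovery.

(1) Take the errors to be standard normal, and let $\sigma_*=\min_i\sigma(\mathbf x_i)$. Write

$$
\sigma(\mathbf x_i)\varepsilon_i=\{\sigma^2(\mathbf x_i)-\sigma_*^2\}^{1/2}\zeta_i+\sigma_*\varepsilon_i',
$$

with independent standard normal $\zeta_i$ and $\varepsilon_i'$. The vector of first terms lies in the column space of the design, which is $\mathbb R^n$. Given the $\zeta_i$, the data thus follow a homoscedastic normal model. Average over the $\zeta_i$.

(2) We use a resampling argument of the kind found in Barber (2020). Draw $\mathbf z_1,\ldots,\mathbf z_p$ from the covariate density, and draw independent standard normal $\zeta_1,\ldots,\zeta_p$. The $\mathbf z_k$ are almost surely linearly independent, so some $\boldsymbol\theta$ satisfies

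$$
\mathbf z_k^{\mathrm T}\boldsymbol\theta=\{\sigma^2(\mathbf z_k)-B^{-2}\}^{1/2}\zeta_k\qquad\text{for all }k.
$$

Consider the homoscedastic normal model with covariates uniform on these points, intercept $\gamma_0$, slope $\boldsymbol\gamma+\boldsymbol\theta$ and error standard deviation $1/B$. In it, the probability of a discovery is at most $q$. With probability at least $1-n^2/(2p)$, no point is sampled twice. Given this event, and averaged over the $(\mathbf z_k,\zeta_k)$, the sample has the law of the original model. The bound follows.

(3) We adapt the argument of Bahadur and Savage (1956). Suppose first that $\omega_j\ne0$, and put $t=\gamma_j/\omega_j$. Replace $(\gamma_0,\boldsymbol\gamma)$ by $(\gamma_0-t\omega_0,\boldsymbol\gamma-t\boldsymbol\omega)$, whose $j$th slope is zero. Replace the error by $\varepsilon+t$ with probability $1-\delta$, and by $-t(1-\delta)/\delta$ with probability $\delta$. The new error has mean zero, and the two sample laws are within $n\delta$ in total variation. The power is therefore at most $q+n\delta$. Let $\delta\downarrow0$.

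If $\omega_j=0$, apply this result with a small nonzero $\omega_j$, which keeps the scale positive, and let $\omega_j\to0$. The sample laws converge in total variation because the error has a density. □

PROOF OF PROPOSITION 1. Normality makes $\mathbf s$ and $\mathbf d$ independent. Under $H_j^{\mathrm S}$, write $D=td_j+W-W'$, where $W=y-tx_j$ and $W'=y'-tx_j'$. The pair $(W,W')$ is independent of $(s_j,d_j)$ given $(\mathbf s_{-j},\mathbf d_{-j})$. Hence $D$ is independent of $s_j$ given $(\mathbf s_{-j},\mathbf d)$. Together with the independence of $\mathbf s$ and $\mathbf d$, this proves the first claim. For the second, $D-\mathbf d^{\mathrm T}\boldsymbol\gamma$ is independent of $(\mathbf s,\mathbf d)$, and the same independence applies. □
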